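# When do anchors forget? A summability criterion for anchored learning curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Vilares, Darriba and Ribadas predict the final accuracy of a learner by fitting power laws to growing segments of its learning curve. They steady the fits with *canonical anchors*: each fit receives the previous asymptote as an extra observation, placed at infinity. We ask whether an error in the first anchor is always forgotten. Let $g_i$ be the accuracy still to be gained at the $i$-th observation. For every bounded, strictly increasing, concave curve sampled at constant or polynomial steps, the anchored asymptotes converge to a wrong value from some first anchor if and only if $\sum_i i\,g_i^3<\infty$.

The learners at risk are therefore the fast ones, for which the fit without anchors always converges correctly. For power-law curves and constant steps the critical exponent is $2/3$. We determine the time needed to forget a large error up to that exponent, and the smallest permanent error beyond it. Letting the weight of the anchor decrease to zero, however slowly, rules out wrong limits for every curve.

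## 1. Introduction

To decide whether more training data are worth their cost, one can measure accuracy at sizes $x_1<\dots<x_n$, fit a curve $c-ax^{-b}$, and read $c$ as the accuracy finally attainable. Vilares et al. (2017) call the successive values of $c$ the *asymptotic backbone*. To damp its fluctuations, they add to each fit the point $(\infty,z)$, where $z$ is the asymptote found one level earlier.

Every estimate then inherits something from the first one, so it is natural to ask when that inheritance dies out. One anchor among $n$ observations looks negligible. A power law can, however, reach a high anchor while staying almost flat over the data, by taking $b$ close to zero. The data then pull on the asymptote only weakly, and the outcome depends on whether these pulls have a finite sum.

Section 2 reviews earlier work and states the results. Section 3 sets up the framework, and Section 4 contains the main proofs. Section 5 tests the scope of the results on two examples, and Section 6 concludes.

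## 2. The state of the art

We consider first the convergence of extrapolations, and then the devices used to stabilize them.

### 2.1. Working on correctness

Viering and Loog (2023) survey the largely empirical literature on fitting learning curves. For correctly specified regression with noise, Wu (1981) ties consistency to the divergence of a sum of squares, which for power curves gives a threshold at exponent $1/2$. Efrem (2026) obtains convergence conditions for linear least squares on a sliding window, with and without Tikhonov regularization, given an asymptotic expansion of the data.

The closest precedent for our question lies in summability theory. If a sequence and its Aitken transform both converge, their limits agree (Lubkin, 1952; Tucker, 1967). We determine when canonical anchoring has the same property.

### 2.2. Working on robustness

Canonical anchors are due to Vilares et al. (2017). Their Theorem 6 asserts that the anchored backbone converges to the true asymptote, possibly with a delay. The last step of its proof treats a lower bound of a decreasing sequence as its infimum, and Section 5.1 shows that the assertion fails. Later work uses fixed anchors to obtain absolute thresholds (Vilares et al., 2022a) and applies learning traces to low-resource tagging (Vilares et al., 2022b).

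An anchored fit is a proximal step in the variable $c$. For a fixed convex objective, such steps approach the minimum from any start (Rockafellar, 1976; Güler, 1991). Here the objective is not convex and changes with every observation, so that theory does not apply. We know of no earlier criterion for this recursion.

### 2.3. Our contribution

Let $\alpha$ be the true asymptote, $g_i$ the gap to it at the $i$-th observation, and $M=\sum_i i\,g_i^3$. For constant or polynomial steps we prove the following.

- If $M=\infty$, the anchored backbone has lower limit $\alpha$ from every start (Theorem 5). For power-law gaps it converges, and we find the asymptotic time it takes (Theorem 6).
- If $M<\infty$, the backbone without anchors converges to $\alpha$. With anchors, a large initial overestimate $\Delta$ changes by only $O(M/\Delta^2)$ during the entire run. We also find the exact threshold for a permanent error (Theorems 7–9).
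- Anchor weights decreasing to zero exclude wrong limits in both cases (Theorem 10).

The criterion does not require the curve to resemble a power law.

## 3. The formal framework

### 3.1. The mathematical support

A bar denotes a running mean, as in $\bar y_n=\frac1n\sum_{i\le n}y_i$. Iterating it gives the classical Hölder means (Hardy, 1949).

**Definition 1.** Let $y_1<y_2<\cdots$ converge to $\alpha$. Put
$$g_i=\alpha-y_i,\qquad G_n=\sum_{i\le n}g_i^2,\qquad G=\lim_n G_n,\qquad \sigma_n=\sqrt{G_n/n},\qquad M=\sum_i i\,g_i^3,$$
$$v_n=y_n-\bar y_n,\qquad s_n=\bar v_n,\qquad u_n=\bar s_n,$$
$$\rho_n=\frac1n\sum_{i\le n}(y_n-y_i)\Big(\frac ni\Big)^{1/8},\qquad \eta_n=\frac1n\sum_{i\le n}(y_n-y_i)\Big(\frac ni\Big)^{1/4}.$$

The sequences $s_n$ and $u_n$ will describe the motion of the backbone, while $\rho_n$ and $\eta_n$ will control the errors. Note that $\sigma_n\le g_1$ and $\sigma_n\to0$.

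**Theorem 1.** *The following estimates hold.*

(a) $v_n\le\rho_n\le\eta_n\le2\sigma_n$, $\ \rho_n\le n^{1/8}v_n$, $\ \rho_n^2\le v_n\eta_n$, *and* $\sum_n\eta_n/n<\infty$.

(b) $s_n,u_n\le64\rho_n$, $\ s_n\le v_n\log n$, *and* $u_n\le s_n\log n$.

(c) $M/9\le\sum_n nv_n^3\le\sum_n n\rho_n^3\le768M$, *and* $G\le2M^{2/3}$.

**Proof.** (a) We have $v_n=\frac1n\sum_{i\le n}(y_n-y_i)$ and $0\le y_n-y_i\le g_i$. The pointwise bounds follow directly or by Cauchy–Schwarz. Writing $y_n-y_i$ as a sum of increments gives $\eta_n\le\frac43\sum_{j<n}(y_{j+1}-y_j)(j/n)^{3/4}$, so $\sum\eta_n/n$ converges.

(b) The sequence $n^{7/8}\rho_n$ is nondecreasing, so $\bar\rho_n\le8\rho_n$. This gives the first bounds. The others hold because $nv_n$ and $ns_n$ are nondecreasing and vanish at $n=1$.

(c) These are inequalities of Hardy type (Hardy et al., 1934). By Hölder's inequality,
$$n\rho_n^3\le n^{-13/8}\Big(\sum_{i\le n}i^{-15/16}\Big)^2\sum_{i\le n}i^{3/2}g_i^3\le256\,n^{-3/2}\sum_{i\le n}i^{3/2}g_i^3 .$$
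Summing over $n$, with $\sum_{n\ge i}n^{-3/2}\le3i^{-1/2}$, gives the upper bound. Conversely,
$$g_n\le\alpha-\bar y_n=\sum_{k>n}\frac{v_k}{k-1},$$
so Hölder's inequality gives $ng_n^3\le9\sum_{k>n}v_k^3$. Summing gives the lower bound. Finally, $G\le M^{2/3}(\sum i^{-2})^{1/3}$. ∎

### 3.2. The working hypotheses

**Definition 2.** A *scheme* is a sequence of sample sizes $0<x_1<x_2<\cdots$.

- It is *polynomial of degree* $\gamma\ge1$ if $x_i=\varkappa i^\gamma(1+O(1/i))$ for some $\varkappa>0$. We then put $t_i=\gamma^{-1}\log(x_i/x_1)$.
- It is *geometric* if $x_{i+1}/x_i$ is constant. We then put $t_i=i-1$.

A *learning curve* is a strictly increasing concave function $f:[x_1,\infty)\to(0,100]$. Its observations are $y_i=f(x_i)$.

These are the hypotheses on curves adopted by Vilares et al. (2017). A constant step gives a scheme of degree one, whatever the initial size, and rounding by bounded amounts preserves this. Geometric schemes were advocated by Provost et al. (1999).

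All schemes below are of one of these two kinds. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the scheme. Concavity enters only through the next result.

**Theorem 2.** *For a polynomial scheme and $n\ge3$, we have $v_n\le Cs_n$ and $s_n\le Cu_{n-1}$.*

**Proof.** Let $2\le i\le n\le2i$ and $j\le i/2$. By concavity,
$$y_n-y_i\le\frac{x_n-x_i}{x_i-x_j}(y_i-y_j)\le C(y_i-y_j).$$
Averaging over $j$ gives $y_n-y_i\le Cv_i$, and hence $v_n\le y_n-\bar y_i\le Cv_i$. Averaging over $i$ gives $v_n\le Cs_n$ for all $n\ge2$.

For the same pairs $i,n$ we now have $ns_n=is_i+\sum_{i<k\le n}v_k\le Cis_i$, so $s_n\le Cs_i$. Averaging over $n/2\le i\le n-1$ gives the second claim. ∎

### 3.3. The notational support

After renaming its parameters, a power law takes the values $m_i=c-ae^{-bt_i}$ on the scheme, with $a,b>0$. Its residuals are $r_i=y_i-m_i$, and we write $E_n=\sum_{i\le n}r_i^2$.

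**Definition 3.** A *trend* of level $n\ge3$, with *anchor* $z>y_2$ and *weight* $w\in(0,1]$, is a global minimizer of
$$J=E_n+w(c-z)^2 .$$
Its *asymptote* is $c$, and its *layer of convergence* is $\chi=c-m_n$. A *standard trend* minimizes $E_n$ alone.

**Definition 4.** Fix $\omega\ge3$ and nonincreasing weights $w_n\in(0,1]$ with limit $w_\infty$. A *canonical backbone* is a sequence $(c_n)_{n\ge\omega}$ with $c_\omega>y_2$, in which each later $c_n$ is the asymptote of a trend of level $n$ with anchor $c_{n-1}$ and weight $w_n$. Ties may be resolved arbitrarily.

The original method has $w_n\equiv1$ and takes $c_\omega$ from a standard trend at the so-called working level. We leave $c_\omega$ free, since its influence is what we want to study.

**Theorem 3.** *Trends exist. Each has $c>y_2$ and satisfies*
$$\sum_{i\le n}r_i=w(c-z),\qquad \sum_{i\le n}r_ie^{-bt_i}=\sum_{i\le n}r_it_ie^{-bt_i}=0, \tag{1}$$
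$$c\ge\bar y_n\ \Rightarrow\ E_n\le G_n,\qquad\qquad z\ge\bar y_n\ \Rightarrow\ J\le G_n. \tag{2}$$
*Every canonical backbone has $\liminf c_n\ge\alpha$.*

**Proof.** Admit also $a=0$ and $b\in\{0,\infty\}$, always with $m_1=c-a$. Then $J$ is continuous with compact sublevel sets, so it attains its minimum. None of the added points is a minimizer:

- If $a=0$, the best $c$ is a weighted mean of $y_1,\dots,y_n,z$, so $r_1<0$. Taking $b=\infty$ and increasing $a$ lowers $J$.
- If $a>0$ and $b=0$, optimality in $a$ gives $m_i\equiv\bar y_n$. Then $\partial_bJ=-2a\sum(y_i-\bar y_n)t_i<0$.
- If $a>0$ and $b=\infty$, optimality makes $c$ a weighted mean of $y_2,\dots,y_n,z$, so $r_2<0$. A large finite $b$ changes $J$ by $2ar_2e^{-bt_2}(1+o(1))<0$.

The normal equations (1) therefore hold. If $c\le y_2$, then $r_i>0$ for $i\ge2$, which contradicts the last of them. This also shows that standard trends have $c>y_2$.

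For (2), compare with the point having $b=0$, $m_i\equiv\bar y_n$ and asymptote $c$ or $z$ respectively, and use $\sum(y_i-\bar y_n)^2\le G_n$.

Finally, $m_i<c$ and (1) give $c\ge(n\bar y_n+wy_2)/(n+w)$, which tends to $\alpha$. ∎

## 4. The abstract model

We first compute one step of the recursion, and then add up the steps.

### 4.1. The cube law

**Theorem 4 (Cube law).** *There is a constant $C_0$, depending only on the scheme, such that every trend of level $n$ with $B:=c-\bar y_n\ge C_0\sigma_n$ satisfies $\chi\ge B/2$ and*
$$wB^2|c-z|\le Cn\rho_n^3. \tag{3}$$
*If the scheme is polynomial, then moreover*
$$wB^2(c-z)=ns_n^2(s_n-u_n)+O\Big(\frac{ns_n^2\rho_n^2}{B}+g_1\rho_n^2\log^3n\Big). \tag{4}$$

**Proof.** We drop the index $n$ from $v,s,u,\rho,\sigma$ and write $\langle\cdot\rangle$ for the average over $i\le n$. No constant $C$ below depends on $C_0$.

For a polynomial scheme put $L_i=t_n-t_i=\log(n/i)+O(1/i)$. For a geometric one put $L_i=1-i/n$ and rescale $b$. In both cases $m_i=c-\chi e^{bL_i}$, and
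$$0\le L_i\le\log(n/i)+C,\qquad L_i-L_j\ge1/C\quad\text{for } i\le n/2,\ j\ge2n/3. \tag{5}$$
Each of these two index ranges has at least $n/3$ elements.

*Step 1: the exponent is small.* By (2) and the triangle inequality, $\langle(m-\bar y_n)^2\rangle\le4\sigma^2$. Each range therefore contains an index at which $|m-\bar y_n|\le4\sigma$. For these two indices,
$$e^{b/C}\le\frac{c-m_i}{c-m_j}\le\frac{B+4\sigma}{B-4\sigma}.$$
Thus $b\le1/16$ if $C_0$ is large.

*Step 2: the residuals are small.* Put $Y_i=y_n-y_i$, $p=b\chi$ and $\ell_i=(e^{bL_i}-1)/b$, so that
$$r_i=r_n-Y_i+p\ell_i. \tag{6}$$
By (5), $\langle Y(1+L)^3e^{bL}\rangle\le C\rho$ and $\langle(1+L)^4e^{2bL}\rangle\le C$.

Give the indices probabilities proportional to $e^{bL_i}$. Each is at least $1/(Cn)$. The last two equations in (1) become
$$p\operatorname{Cov}(\ell,L)=\operatorname{Cov}(Y,L),\qquad r_n=\mathbb EY-p\,\mathbb E\ell .$$
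Since $\ell-L$ increases with $L$, (5) gives $\operatorname{Cov}(\ell,L)\ge\operatorname{Var}L\ge1/C$. Hence
$$p+|r_n|\le C\rho,\qquad \langle|r|(1+L)^3e^{bL}\rangle\le C\rho. \tag{7}$$
It follows that $\chi=B-v+r_n=B+O(\rho)$. As $\rho\le2B/C_0$, a large $C_0$ ensures $\chi\ge B/2$. The number $q:=bB$ then satisfies $q\le C\rho$ and $q=p+O(b\rho)$.

*Step 3: the pull on the asymptote.* For $\xi\ge0$ we have $1-e^\xi(1-\xi)=\xi^2/2+O(\xi^3e^\xi)$. By (1) and (7),
$$\frac{w(c-z)}n=\big\langle r\,[1-e^{bL}(1-bL)]\big\rangle=b^2X,\qquad X=\tfrac12\langle rL^2\rangle+O(b\rho)=O(\rho).$$
Therefore $wB^2(c-z)=nq^2X$, which proves (3).

*Step 4: the leading term.* Let the scheme be polynomial, and put $\mu=g_1n^{-1}\log^3n$. Comparison with an integral gives $\langle L^k\rangle=k!+O(n^{-1}\log^3n)$ for $k\le3$.

The first three iterated means of $y$ at level $n$ are $y_n-v$, $y_n-v-s$ and $y_n-v-s-u$. In the second and third, the coefficients of $y_i/n$ are
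$$\sum_{i\le k\le n}\frac1k=L_i+O\Big(\frac1i\Big),\qquad \sum_{i\le k\le l\le n}\frac1{kl}=\frac{L_i^2}2+O\Big(\frac{1+L_i}i\Big).$$
Since $0\le Y_i\le g_1$, this gives
$$\langle Y\rangle=v,\qquad\langle YL\rangle=v+s+O(\mu),\qquad\tfrac12\langle YL^2\rangle=v+s+u+O(\mu).$$
By (1) and (7), both $\langle r\rangle$ and $\langle rL\rangle$ are $O(b\rho)$. Also $\ell=L+O(bL^2e^{bL})$. Averaging (6) against $L-1$, and then against $\frac12L^2-2L+1$, we obtain
$$q=s+O(q\rho/B+\mu),\qquad X=s-u+O(q\rho/B+\mu).$$
Since $q,s,u=O(\rho)$, it follows that
$$q^2X=s^2(s-u)+O\big((q^2+s^2)\rho^2/B+\mu\rho^2\big).$$
For large $C_0$, the estimate for $q$ gives $q\le2s+C\mu$, and so $q^2\le4s^2+C\mu\rho$. Together with $\rho\le B$, this proves (4). ∎

Informally, $B^3$ changes at each level by an amount that depends on the data but not on the anchor. For power-law gaps with exponent below one, that amount has order $ng_n^3$.

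### 4.2. Correctness

For a general curve, the leading term of (4) can change sign infinitely often. Summation by parts turns it into a term of one sign.

**Theorem 5 (Correctness).** *For a polynomial scheme with $M=\infty$, every canonical backbone has $\liminf c_n=\alpha$.*

**Proof.** By Theorem 3, we need only exclude $\liminf c_n>\alpha$. In that case $B_n=c_n-\bar y_n$ is eventually bounded away from zero, and (4) applies. Below, $n$ is large and constants may depend on the curve and the backbone.

Put $D_n=w_nB_n^3/3\ge0$. The weights are nonincreasing, the cube is convex on $[0,\infty)$, and $\bar y_n$ increases. Hence
$$D_n-D_{n-1}\le w_nB_n^2(B_n-B_{n-1})\le w_nB_n^2(c_n-c_{n-1}).$$
Let $S_n=ns_n$. Then $S_n-S_{n-1}=v_n$ and $u_n-u_{n-1}=(s_n-u_n)/(n-1)$, so
$$ns_n^2(s_n-u_n)=S_n^2(u_n-u_{n-1})+O(\rho_n^3).$$
Define
$$H_n=D_n-u_nS_n^2,\qquad T_n=u_{n-1}(S_n^2-S_{n-1}^2).$$
By (4),
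$$H_n-H_{n-1}\le-T_n+Cns_n^2\rho_n^2+C\rho_n^2\log^3n .$$
Theorem 2 gives $ns_n^2v_n\le CT_n$ and $nv_n^3\le CT_n$.

By Theorem 1(a), the first error term is at most $C\eta_nT_n$, and the second is at most $Cn^{0.26}v_n^2$. The latter is at most $Cn^{-0.04}T_n$ if $v_n\ge n^{-0.7}$, and at most $Cn^{-1.14}$ otherwise. Thus
$$H_n-H_{n-1}\le-(1-\theta_n)T_n+Cn^{-1.14}\,\mathbf 1[v_n<n^{-0.7}], \tag{8}$$
where $\theta_n=C(\eta_n+n^{-0.04})$ tends to zero and $\sum\theta_n/n<\infty$.

By Theorem 1(c), $\sum T_n=\infty$, so $H_n\to-\infty$. Eventually, by Theorem 1(b),
$$1\le-H_n\le u_nS_n^2\le n^2v_n^3\log^4n,$$
and the indicator in (8) vanishes from some level on.

Now put $W_n=-H_n/S_n^2$, so that $0<W_n\le u_n$. Substituting $T_n\ge W_{n-1}(S_n^2-S_{n-1}^2)$ in (8) gives
$$W_n\ge W_{n-1}\Big[1-\theta_n\Big(1-\frac{S_{n-1}^2}{S_n^2}\Big)\Big]\ge W_{n-1}\Big(1-\frac{C\theta_n}n\Big),$$
because $1-S_{n-1}^2/S_n^2\le2v_n/S_n\le C/n$. The product of these factors is positive, so $W_n$ stays bounded away from zero. This contradicts $W_n\le u_n\to0$. ∎

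In this regime a backbone that converges has the right limit. For power-law gaps it does converge, and the delay can be computed.

**Theorem 6 (Forgetting time).** *Let the scheme be polynomial, $w_n\equiv1$, and $g_i\sim Ki^{-\beta}$ with $K>0$ and $0<\beta\le2/3$. Then every canonical backbone converges to $\alpha$.*

*Fix $\omega$ and $\delta>0$, start from $c_\omega=\alpha+\Delta$, and let $N$ be the first level with $c_N\le\alpha+\delta$. As $\Delta\to\infty$,*
$$N\sim\left[\frac{(2-3\beta)(1-\beta)^7}{3\beta^4}\Big(\frac\Delta K\Big)^3\right]^{1/(2-3\beta)}\quad\text{if }\beta<\tfrac23,\qquad\quad \log N\sim\frac1{1296}\Big(\frac\Delta K\Big)^3\quad\text{if }\beta=\tfrac23 .$$

**Proof.** Successive averaging gives
$$s_n\sim\frac{\beta g_n}{(1-\beta)^2},\qquad u_n\sim\frac{\beta g_n}{(1-\beta)^3},$$
and $\rho_n/g_n$ is bounded. Put $\Delta_n=c_n-\alpha$ and $\kappa=3K^3\beta^4(1-\beta)^{-7}$. By (4), uniformly over the steps with $\Delta_n\ge\delta$,
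$$3\Delta_n^2(\Delta_{n-1}-\Delta_n)=(\kappa+o(1))\,n^{1-3\beta}\qquad(n\to\infty). \tag{9}$$
So $\Delta_n\le\max(\Delta_{n-1},\delta)$ beyond a level $n_0$ that does not depend on $\Delta$. Since $\delta$ is arbitrary, Theorem 5 gives convergence.

For $n\le N$, (2) gives $|\Delta_n-\Delta_{n-1}|\le\sqrt{G_n}$. As $\Delta\to\infty$, we thus have $N\to\infty$ and $\Delta_{n_0}\sim\Delta$. Put $\Sigma_N=\sum_{n\le N}n^{1-3\beta}$, and sum the identity
$$\Delta_{n-1}^3-\Delta_n^3=3\Delta_n^2(\Delta_{n-1}-\Delta_n)+(\Delta_{n-1}-\Delta_n)^2(\Delta_{n-1}+2\Delta_n)$$
over $n_0<n<N$. The last term is nonnegative, so (9) gives $\kappa\Sigma_N\le(1+o(1))\Delta^3$.

Since $\sqrt{G_N}=o(\Sigma_N^{1/3})$, all steps up to level $N$ are $o(\Delta)$. Hence $\Delta_{N-1}=o(\Delta)$. As $\Delta_n$ decreases on the range of summation, the last terms of the identity add up to $o(\Delta^3)$. Therefore $\kappa\Sigma_N\sim\Delta^3$, which gives both formulas. ∎

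The recursion commutes with rescaling of accuracy. A large $\Delta$ thus means an error that is large compared with the rise of the curve.

### 4.3. Robustness

#### 4.3.1. Errors that persist

When $M$ is finite, so is the total pull of the data.

**Theorem 7 (Persistence).** *There is a constant $C_1$, depending only on the scheme, with the following property. Suppose $M<\infty$, $w_\infty>0$ and $\Delta:=c_\omega-\alpha\ge C_1M^{1/3}w_\infty^{-1/2}$. Then*
$$\sum_{n>\omega}|c_n-c_{n-1}|\le\frac{C_1M}{w_\infty\Delta^2}\le\frac\Delta4 .$$
*In particular, $c_n$ converges to a value at least $\alpha+3\Delta/4$. The layer of convergence of every trend in the run is at least $\Delta/4$.*

**Proof.** Take $C_1$ large, and suppose inductively that the steps before level $n$ have total length at most $\Delta/4$. By (2) and Theorem 1(c),
$$|c_n-c_{n-1}|\le(2M^{2/3}/w_\infty)^{1/2}\le\Delta/4 .$$
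Hence $c_n-\bar y_n\ge\Delta/2$. This is at least $C_0\sigma_n$, because $\sigma_n\le g_1\le M^{1/3}$. Theorem 4 now gives the bound on the layer, and also
$$|c_n-c_{n-1}|\le\frac{Cn\rho_n^3}{w_\infty\Delta^2}.$$
By Theorem 1(c), the steps up to level $n$ total at most $C_1M/(w_\infty\Delta^2)\le\Delta/C_1^2\le\Delta/4$. This closes the induction. ∎

A run that stops when the layer falls below a threshold smaller than $\Delta/4$ therefore never stops.

#### 4.3.2. The smallest permanent error

A small error can still disappear in one jump. This happens when the gain from fitting the data well exceeds the cost of leaving the anchor.

**Definition 5.** If $G<\infty$, the *capture radius* is
$$\Gamma=\sup_b\frac{\sum_ig_ix_i^{-b}}{\big(\sum_ix_i^{-2b}\big)^{1/2}},$$
where $b$ ranges over the exponents for which the denominator is finite.

Letting $b\to\infty$ shows that $\Gamma\ge g_1$. Also $\Gamma\le\sqrt G$, with equality for an exact power law.

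**Theorem 8.** *Let $G<\infty$ and $\varepsilon>0$. For all large $n$, every power law satisfies*
$$E_n\ge G-(\Gamma+\varepsilon)^2,\qquad\text{and}\qquad E_n\le G-\varepsilon^2\ \Rightarrow\ |c-\alpha|\le\varepsilon. \tag{10}$$
*Standard trends exist at all large levels, and their asymptotes converge to $\alpha$.*

**Proof.** Take power laws at levels $n\to\infty$ with $E_n$ bounded. Along a subsequence, $b\to b^*\in[0,\infty]$ and $\alpha-m_i\to h_i$ for each $i$. Fatou's lemma gives $\|g-h\|_{\ell^2}^2\le\liminf E_n$, so $h\in\ell^2$. We pass to the limit in
$$m_i=m_1+(m_2-m_1)\frac{1-e^{-bt_i}}{1-e^{-bt_2}} .$$

If $h_1=h_2$, then $h$ is constant, hence zero, and $\liminf E_n\ge G$.

Otherwise $b^*>0$, because $b^*=0$ would make $h$ unbounded. Then $a$ and $c$ have finite limits $a^*$ and $c^*$, and $h_i=\alpha-c^*+a^*e^{-b^*t_i}$. Square summability forces $c^*=\alpha$, and then $\|g-h\|^2\ge G-\Gamma^2$. These two alternatives prove (10) by contradiction.

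Power laws with $c=\alpha$ show that $\inf E_n\le G-\Gamma^2$. By (10), at each large level a minimizing sequence has bounded $c$. The argument of Theorem 3 then yields a standard trend, and (10) shows that its asymptote tends to $\alpha$. ∎

**Theorem 9 (Capture).** *Let $G<\infty$.*

(a) *If $\liminf w_n(c_{n-1}-\alpha)^2<\Gamma^2$, then $c_n\to\alpha$.*

(b) *If $M<\infty$, every canonical backbone has a finite limit $c_\infty$. Either $c_\infty=\alpha$ or $\sqrt{w_\infty}\,(c_\infty-\alpha)\ge\Gamma$.*

(c) *Let $M<\infty$, $w_n\equiv1$ and $c_\omega=\alpha+\Delta$, with $\Delta>0$ fixed. If $\Delta<\Gamma$, then $c_\infty=\alpha$ for all large $\omega$. If $\Delta>\Gamma$, then $c_\infty\to\alpha+\Delta$ as $\omega\to\infty$.*

**Proof.** (a) Comparison with power laws of asymptote $\alpha$ gives
$$E_n\le J\le G-\Gamma^2+w_n(c_{n-1}-\alpha)^2.$$
Let $0<\varepsilon\le\Gamma/2$. By (10), beyond a level independent of the backbone, the inequality
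$$w_n(c_{n-1}-\alpha)^2\le\Gamma^2-\varepsilon^2$$
implies $|c_n-\alpha|\le\varepsilon$. It then holds at level $n+1$ as well. By hypothesis it holds infinitely often for every small $\varepsilon$, so $c_n\to\alpha$.

(b) We may suppose that (a) does not apply. Since $\liminf c_n\ge\alpha$, we eventually have $c_n\ge\alpha+\Gamma/2$ and
$$w_n(c_n-\bar y_n)^2\ge w_{n+1}(c_n-\alpha)^2\ge\Gamma^2/2 .$$
By (3) and Theorem 1(c), the steps are absolutely summable. The limit exists and satisfies $w_\infty(c_\infty-\alpha)^2\ge\Gamma^2$.

(c) The first claim follows from the proof of (a). For the second, write $\Delta=\Gamma+3\varepsilon$. Suppose that $n$ is large and $c_{n-1}\ge\alpha+\Gamma+2\varepsilon$. By (2) and (10),
$$(c_n-c_{n-1})^2\le G-E_n\le(\Gamma+\varepsilon)^2,$$
so $c_n\ge\alpha+\varepsilon$. Then (3) gives $|c_n-c_{n-1}|\le Cn\rho_n^3/\varepsilon^2$. The sum of these bounds over $n>\omega$ tends to zero as $\omega\to\infty$. Once it is below $\varepsilon$, induction applies at every level and proves the claim. ∎

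Thus $\Gamma$ is exactly the infimum of the permanent errors at unit weight. For polynomial schemes, part (a) also upgrades Theorem 5 to full convergence whenever $G<\infty$. We can now answer the opening question.

**Theorem 10 (Criterion).** *Fix a polynomial scheme, a learning curve, a starting level and weights as in Definition 4. Some canonical backbone converges to a value other than $\alpha$ if and only if*
$$\sum_i i\,g_i^3<\infty\qquad\text{and}\qquad w_\infty>0 .$$

**Proof.** Theorem 7 gives sufficiency. Theorem 5 excludes wrong limits when $M=\infty$, and Theorem 9(b) excludes them when $M<\infty$ and $w_\infty=0$. ∎

Suppose that $\alpha-f(x)$ has order $x^{-\beta}$ and the weights are one. A scheme of degree $\gamma$ then admits permanent errors exactly when $\gamma\beta>2/3$. By Theorem 7, a geometric scheme admits them for every $\beta>0$.

## 5. The testing frame

Two points remain: whether the original method can itself produce a harmful first anchor, and whether the lower limit in Theorem 5 can be replaced by a limit.

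### 5.1. A wrong limit from the original starting rule

Take $x_i=5000i$ and $w_n\equiv1$. Let $k=\lambda+4$, where $\lambda$ is the look-ahead used to locate the working level in Vilares et al. (2017, Definition 8). With $\xi=x/5000$ and a small $\theta>0$, put
$$f(x)=\begin{cases}99-49\,\xi^{-\theta},&1\le\xi\le k,\\[2pt] 99-49\,k^{-\theta}\,(1-\theta+\theta k/\xi),&\xi\ge k.\end{cases}$$
The values and derivatives agree at $\xi=k$, so $f$ is a strictly concave learning curve. With constants depending on $k$, we have $\alpha=50+O(\theta)$, $g_i=O(\theta/i)$ and $M=O(\theta^3)$.

The standard trends of levels $3,\dots,k$ reproduce the first branch exactly. The working level is therefore $3$, and the first anchor is $99$. By Theorem 7, the canonical backbone stays within $O(\theta^3)$ of $99$ forever. By Theorem 8, the standard backbone converges to the true value, which is close to $50$. This refutes the convergence assertion of Vilares et al. (2017, Theorem 6).

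### 5.2. A backbone with no limit

Take $x_i=i$, $f(1)=50$ and $N_0=1$. Let $f$ be linear on each interval $[N_{k-1},N_k]$ and rise there by $2^{-k}$. We claim that, if $N_k$ is large enough, no trend of level $N_k$ has both its anchor and its asymptote in $(50,50+k]$.

Suppose that such trends exist along a sequence $N_k\to\infty$, with $k$ fixed. In the variable $\xi=i/N_k$, the data converge boundedly to an increasing affine function $\varphi$ on $(0,1)$. The trends have the form $c-\chi\xi^{-b}$ and are bounded in mean square. A subsequence therefore converges pointwise, either to a constant or to a function of the same form with $\chi>0$ and $0<b<1/2$.

For each fixed competitor, the anchor term divided by $N_k$ tends to zero. By Fatou's lemma, the limit is thus at least as close to $\varphi$ in $L^2(0,1)$ as every power law with $0<b<1/2$. But the correlation between $\xi$ and $-\xi^{-b}$ is $\sqrt{3(1-2b)}/(2-b)$, which is positive and strictly decreasing on that range. No constant and no such power law can be closest, and the claim follows.

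Choosing the $N_k$ successively, and large enough for the slopes to decrease, gives a learning curve on which every canonical backbone has $\limsup c_n=\infty$. By Theorem 9(b), this curve has $M=\infty$. Theorem 5 therefore cannot be strengthened to convergence.

## 6. Conclusions

For constant or polynomial steps, the series $\sum i\,g_i^3$ decides whether canonical anchoring can settle on a wrong asymptote. When the series converges, anchors can spoil a procedure that would otherwise be correct. Weights decreasing to zero remove this failure.

These results agree with the good behaviour reported for part-of-speech taggers. The running example of Vilares et al. (2017) has fitted exponent $0.38$, well below $2/3$. Moreover, a permanent error is never smaller than $g_1$, the whole gain after the first observation. The danger lies with curves that level off early, far below a first estimate.

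Our analysis concerns exact observations, global minimizers and anchors at infinity, as in the original definition. It does not cover persistent noise or the finite substitute for infinity used in computations. For geometric schemes we have proved that $M<\infty$ permits wrong limits, but not the converse.
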